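# NEWTON'S METHOD WITH A SCALED DERIVATIVE FOR MONOTONE VARIATIONAL INCLUSIONS: THE THRESHOLD 2/3 AND CYCLIC MONOTONICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variant of Newton's method for $0\in f(x)+G(x)$ in a Hilbert space in which $\nabla f$ is replaced by $h\nabla f$. At the solution, $\nabla f$ is assumed to be continuous and positive semidefinite, possibly nonsymmetric, and the linearized inclusion to have an Aubin continuous inverse. If $G$ is a convex subdifferential, the method converges locally $r$-linearly for every $h>2/3$, and it can fail for every $0<h\le 2/3$. If $G$ is maximal monotone and $n$-cyclically monotone, $n\ge3$, it converges for $2/3<h<1+\lfloor n^2/8\rfloor$. When the resolvent of $G$ is also B-differentiable, the exact range of guaranteed convergence is $2/3<h<1/(1-\cos(\pi/n))$. In finite dimension we characterize subdifferentials by convergence for large $h$. For a subdifferential $G$ and a uniformly continuous, uniformly positive definite $\nabla f$, each starting point in the domain admits an explicit constant $h$ that gives linear convergence.

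2020 *Mathematics Subject Classification*: 47H05, 47J22, 49J53, 65K15.

*Key words and phrases*: Newton's method, variational inclusions, Aubin continuity, cyclic monotonicity, $\omega$-condition.

## 1. Introduction

Let $X$ be a real Hilbert space. We consider the iterative solution of

$$0\in f(x)+G(x),\tag{1.1}$$

where $f$ is a Fréchet differentiable map from an open subset of $X$ into $X$, and $G:X\to2^X$ is maximal monotone. The principal case is $G=\partial g$ with $g$ proper, convex and lower semicontinuous; we then call $G$ a *subdifferential*. This case covers variational inequalities, complementarity problems and the optimality systems of conic programs.

Newton's method for a solution $x^*$ of (1.1) is

$$0\in f(x_k)+\nabla f(x_k)(x_{k+1}-x_k)+G(x_{k+1}).\tag{1.2}$$

Its quadratic convergence under Aubin continuity, for Lipschitz $\nabla f$, is due to Dontchev [8]. Jean-Alexis and Piétrus [9] proposed the variant

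$$0\in f(y_k)+h\nabla f(y_k)(y_{k+1}-y_k)+G(y_{k+1}),\tag{1.3}$$

with a constant $h$, which we take to be positive. Argyros and Hilout [1] studied (1.3) under either of the conditions

$$\|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|),\tag{1.4}$$

$$\|\nabla f(x)-\nabla f(x^*)\|\le\mu(\|x-x^*\|),\tag{1.5}$$

where $\omega$ and $\mu$ are nondecreasing. Their theorem gives $q$-linear convergence. It requires $M_h|1-h|K<1$, where $M_h$ is the Aubin constant of the scaled linearization and $K$ is a bound for $\|\nabla f\|$. For ill-conditioned problems this confines $h$ to a small neighborhood of $1$. The norm conditions of Pang and Chan [15] for general linearizations are also contraction conditions.

More can be said in two special cases. If $G\equiv0$, then (1.3) is Newton's method with step length $1/h$, and the range of local convergence is $h>1/2$. The same range is valid if $\nabla f(x^*)$ is symmetric and coercive, since the linearized iteration then contracts in the associated norm. For gradient maps, global linear convergence of (1.3) was obtained in [10] under a stability condition on the Hessian.

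Without symmetry, (1.2) has been globalized by line searches on gap functions [13, 17]. Resolvent iterations with nonsymmetric kernels have been treated by adding a projection step [5] or by assuming monotonicity of a pair of operators [11]. These results do not determine the admissible $h$ in (1.3).

Here we assume that $\nabla f$ is continuous and positive semidefinite at $x^*$, with an arbitrary skew part, and that the unscaled linearization has an Aubin continuous inverse. We find that the admissible range does not depend on the conditioning of the problem. It is governed by the order of cyclic monotonicity of $G$. Theorems 3.1 and 4.1 give the following values of $h$ for which local $r$-linear convergence is guaranteed.

| Maximal monotone operator $G$ | Admissible $h$ |
|---|---|
| subdifferential | exactly $h>2/3$ |
| $n$-cyclically monotone, $n\ge3$, with B-differentiable resolvent | exactly $2/3<h<1/(1-\cos(\pi/n))$ |
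| $n$-cyclically monotone, $n\ge3$ | at least $2/3<h<1+\lfloor n^2/8\rfloor$ |
| arbitrary | no $h\ne1$ |

Theorem 4.2 is a converse to the first line in finite dimension. Theorem 3.3 gives global convergence under (1.4) for a subdifferential $G$ and a uniformly positive definite $\nabla f$, with no line search or regularization.

We now fix notation. The closed ball with center $x$ and radius $r$ is $\mathbb B_r(x)$, and $\operatorname{gph}G$ is the graph of $G$. A set-valued map $\Gamma$ is *pseudo-Lipschitz* (*Aubin continuous*) around $(u_0,x_0)\in\operatorname{gph}\Gamma$ if there are $M,a,b>0$ such that

$$\operatorname{dist}(x,\Gamma(u'))\le M\|u-u'\|\qquad\text{for } u,u'\in\mathbb B_b(u_0),\ x\in\Gamma(u)\cap\mathbb B_a(x_0).$$

The operator $G$ is *$n$-cyclically monotone* if

$$\sum_{i=1}^n\langle\eta_i,z_i-z_{i-1}\rangle\ge0\qquad\text{whenever }(z_i,\eta_i)\in\operatorname{gph}G,\ z_0=z_n.\tag{1.6}$$

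For $n=2$ this is monotonicity. Points may be repeated, so the condition becomes stronger as $n$ grows. Subdifferentials are the maximal monotone operators that satisfy (1.6) for all $n$ [16]. See [2, 3] for finite $n$.

The resolvent $J=(I+G)^{-1}$ is *B-differentiable* at $u_0$ if $J(u_0+u)=J(u_0)+J'(u)+o(\|u\|)$ for a positively homogeneous map $J'$. In finite dimension this holds everywhere if, for example, $\operatorname{gph}G$ is semialgebraic.

Our main tool is to sum (1.6) along the iterates, with weights that cancel the skew part of $\nabla f(x^*)$. This follows the multiplier method of control theory [18, 19], which was applied to optimization algorithms in [12].

## 2. Preliminaries and assumptions

We use the following standard facts [4]. The sum of a maximal monotone operator and a bounded positive semidefinite linear operator is maximal monotone. A maximal monotone and strongly monotone operator has a single-valued Lipschitz inverse defined on $X$. If $T$ is maximal monotone and $\varepsilon>0$, then $\varepsilon(T+\varepsilon I)^{-1}$ and $I-\varepsilon(T+\varepsilon I)^{-1}$ are nonexpansive.

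In the three lemmas below, $G$ is maximal monotone and $n$-cyclically monotone with $n\ge3$, and $0\in G(0)$. The operator $A$ is bounded, linear and positive semidefinite, so that $|v|_A=\langle Av,v\rangle^{1/2}$ is a seminorm. We put $\nu=\lfloor n^2/8\rfloor\ge1$.

**LEMMA 2.1.** *Let $(y_k,\xi_k)$, $k\in\mathbb Z$, be points of $\operatorname{gph}G$, all but finitely many equal to $(0,0)$, and let $S_j=\sum_k\langle\xi_k,y_{k-j}\rangle$. Then $S_0\ge0$, and:*

(a) *$S_1\le(1+1/\nu)S_0$ and $S_{-1}\le(1+1/\nu)S_0$.*

(b) *$2S_{-1}+S_2\le3S_0$.*

(c) *If $J$ is B-differentiable at $0$, then for each $\varepsilon>0$ there is $r_\varepsilon>0$, independent of the sequence, such that*

$$\cos(\pi/n)\,S_1\le S_0+\varepsilon\sum_k\|y_k+\xi_k\|^2\qquad\text{if }\ \sup_k\|y_k+\xi_k\|\le r_\varepsilon.$$

*Proof.* By monotonicity, $p_k:=\langle\xi_k,y_k\rangle\ge0$, so $S_0\ge0$.

(a) Let $m$ be an integer nearest to $n/4$, and let $l=n-2m$. Then $ml=n^2/8-2(m-n/4)^2=\nu$.

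We first join $(0,0)$ to $(y_k,\xi_k)$ by a chain $(z_i,\eta_i)$, $0\le i\le m$, in $\operatorname{gph}G$ for which the sums

$$U_k=\sum_{i=1}^m\langle\eta_i,z_i-z_{i-1}\rangle,\qquad L_k=\sum_{i=1}^m\langle\eta_{i-1},z_i-z_{i-1}\rangle$$

satisfy

$$U_k-L_k\le p_k/m.\tag{2.1}$$

If $p_k=0$, take $(z_i,\eta_i)=(y_k,\xi_k)$ for all $i\ge1$. If $p_k>0$, define

$$Pv=v-\frac{\langle y_k,v\rangle}{\|y_k\|^2}\,y_k+\frac{\langle\xi_k,v\rangle}{p_k}\,\xi_k.$$

This self-adjoint operator is positive definite on the span of $y_k$ and $\xi_k$, and is the identity on the orthogonal complement. Hence it is coercive. Also $Py_k=\xi_k$. Put

$$z_i=(P+G)^{-1}(2i\xi_k/m),\qquad\eta_i=2i\xi_k/m-Pz_i.$$

This chain has the required endpoints. With $s=z_i-z_{i-1}$ we have

$$\langle\eta_i-\eta_{i-1},s\rangle=\frac2m\langle Py_k,s\rangle-\langle Ps,s\rangle\le\frac{\langle Py_k,y_k\rangle}{m^2}=\frac{p_k}{m^2},$$

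which proves (2.1).

Fix $j$. Follow the $j$th chain from the origin to $(y_j,\xi_j)$, pass through the next $l$ points of the sequence, and return to the origin along the $(j+l)$th chain. This cycle has $2m+l=n$ steps, so (1.6) gives

$$U_j+\sum_{k=j+1}^{j+l}\langle\xi_k,y_k-y_{k-1}\rangle-L_{j+l}\ge0.$$

Summing over $j\in\mathbb Z$ and using (2.1), we get $S_0/m+l(S_0-S_1)\ge0$. This is the bound for $S_1$. Reversing the sequence gives the bound for $S_{-1}$.

(b) Apply 3-cyclic monotonicity to the points with indices $k+2,k+1,k$, in this order, and sum over $k$.

(c) Choose $r_\varepsilon$ so that $\|J(\lambda u)-\lambda J(u)\|\le\varepsilon\|u\|/8$ for $\|u\|\le r_\varepsilon$ and $0\le\lambda\le1$. Put $u_k=y_k+\xi_k$, so that $y_k=J(u_k)$. The point

$$Z_k(\lambda)=\bigl(J(\lambda u_k),\ \lambda u_k-J(\lambda u_k)\bigr)\in\operatorname{gph}G$$

differs from $\lambda(y_k,\xi_k)$ by at most $\varepsilon\|u_k\|/8$ in each component. All components of these two points have norm at most $\|u_k\|$.

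Let $\lambda_i=\sin(i\pi/n)$. Apply (1.6) to $Z_{j+i}(\lambda_i)$, $1\le i\le n$, and sum over $j$. This gives

$$S_0\sum_{i=1}^n\lambda_i^2-S_1\sum_{i=1}^n\lambda_i\lambda_{i-1}\ge-\frac{n\varepsilon}2\sum_k\|u_k\|^2.$$

The two sums over $i$ equal $n/2$ and $(n/2)\cos(\pi/n)$, respectively. ■

Next we use two sections of the Fitzpatrick function of $G$ (see [3]):

$$\varphi(v)=\sup_{(z,\eta)\in\operatorname{gph}G}\langle\eta,v-z\rangle,\qquad\psi(\zeta)=\sup_{(z,\eta)\in\operatorname{gph}G}\langle\zeta-\eta,z\rangle.$$

They are convex, take values in $[0,\infty]$, and vanish at $0$. The two 3-cycles through $(0,0)$, $(y,\xi)$ and $(z,\eta)$ give

$$\varphi(y)\le\langle\xi,y\rangle,\qquad\psi(\xi)\le\langle\xi,y\rangle\qquad\text{for }(y,\xi)\in\operatorname{gph}G.\tag{2.2}$$

**LEMMA 2.2.** *Suppose that $M,r>0$ and that*

$$\text{each }u\in\mathbb B_r(0)\text{ equals }Az+\eta\text{ for some }(z,\eta)\in\operatorname{gph}G\text{ with }\|z\|\le M\|u\|.\tag{2.3}$$

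*Then for $\|v\|\le8Mr$ and all $\zeta\in X$,*

$$\|v\|^2\le16M\bigl(\varphi(v)+\psi(\zeta)\bigr)+8M|v|_A^2+2M^2\|\zeta+Av\|^2.$$

*Proof.* Use (2.3) with $u=v/(8M)$, so that $\|z\|\le\|v\|/8$. Put $e=\zeta+Av$. Substituting $\eta=u-Az$, we obtain

$$\begin{aligned}\varphi(v)+\psi(\zeta)&\ge\langle\eta,v\rangle+\langle\zeta,z\rangle-2\langle\eta,z\rangle\\&=\langle u,v\rangle-2\langle u,z\rangle+\langle e,z\rangle+2|z-v/2|_A^2-\tfrac12|v|_A^2\\&\ge\frac{3\|v\|^2}{32M}-\frac{\|e\|\,\|v\|}8-\tfrac12|v|_A^2.\end{aligned}$$

It remains to use $\|e\|\,\|v\|/8\le\|v\|^2/(32M)+M\|e\|^2/8$. ■

The third lemma makes a separate regularity assumption on the scaled linearization unnecessary.

**LEMMA 2.3.** *Let $(A+G)^{-1}$ be pseudo-Lipschitz around $(0,0)$, and let $h>0$. Then (2.3) holds for some $M,r>0$. Moreover, there is $C$ such that, for each $\varepsilon>0$, the map $\Lambda_\varepsilon=(hA+G+\varepsilon I)^{-1}$ is $C$-Lipschitz on some ball centered at $0$.*

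*Proof.* Let $M$ be twice the Aubin constant. Then (2.3) holds, with a common $r$, for all the translated operators $G(y'+\cdot)-\xi'$ with $(y',\xi')\in\operatorname{gph}G$ near the origin.

Take two points of $\operatorname{gph}G$ near the origin and let $(y,\xi)$ be their difference. Put $w=\xi+hAy$ and $p=\langle\xi,y\rangle\ge0$. Then

$$p+h|y|_A^2\le\|w\|\,\|y\|.$$

Let $c=\min\{1,h\}$. Apply Lemma 2.2 to the translated operator, with $v=cy$ and $\zeta=(c/h)\xi$. By (2.2) and convexity,

$$c^2\|y\|^2\le32Mp+8M|y|_A^2+2M^2\|w\|^2.$$

These two inequalities give $\|y\|\le C\|w\|$, with $C$ depending only on $M$ and $h$.

Now $\Lambda_\varepsilon$ is continuous and $\Lambda_\varepsilon(0)=0$. So for small $u$ the point $(\Lambda_\varepsilon u,\ u-(hA+\varepsilon I)\Lambda_\varepsilon u)$ of $\operatorname{gph}G$ is near the origin. Consequently, for small $u$ and $u'$,

$$\|\Lambda_\varepsilon u-\Lambda_\varepsilon u'\|\le C\|(I-\varepsilon\Lambda_\varepsilon)u-(I-\varepsilon\Lambda_\varepsilon)u'\|\le C\|u-u'\|.\qquad■$$

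For a solution $x^*$ of (1.1) we consider the following assumptions.

- $(\mathcal H0)$ $G$ is maximal monotone and $n$-cyclically monotone, where $n\ge3$.
- $(\mathcal H1)$ Condition (1.5) holds near $x^*$ with $\mu(t)\to0$ as $t\to0$, and $\langle\nabla f(x^*)v,v\rangle\ge0$ for all $v\in X$.
- $(\mathcal H2)$ The inverse of $x\mapsto f(x^*)+\nabla f(x^*)(x-x^*)+G(x)$ is pseudo-Lipschitz around $(0,x^*)$.
- $(\mathcal H3)$ The resolvent $J$ is B-differentiable at $x^*-f(x^*)$.

We say that (1.3) is *locally convergent* at $x^*$ if there are $\rho,\delta,K>0$ and $q\in(0,1)$ with the following property. Each $y_0\in\mathbb B_\delta(x^*)$ starts exactly one sequence in $\mathbb B_\rho(x^*)$ that satisfies (1.3), and for this sequence

$$\|y_k-x^*\|\le Kq^k\|y_0-x^*\|,\qquad k\ge0.\tag{2.4}$$

## 3. Convergence analysis

We begin with the local theorem.

**THEOREM 3.1.** *Let $x^*$ solve (1.1), and assume $(\mathcal H0)$–$(\mathcal H2)$. Then (1.3) is locally convergent at $x^*$ in each of the following cases:*

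(i) *$2/3<h<1+\lfloor n^2/8\rfloor$;*

(ii) *$(\mathcal H3)$ holds and $2/3<h<1/(1-\cos(\pi/n))$.*

*In particular, if $G$ is a subdifferential and $(\mathcal H1)$–$(\mathcal H2)$ hold, then (1.3) is locally convergent at $x^*$ for every $h>2/3$.*

Replacing $f$ by $f(x^*+\cdot)-f(x^*)$ and $G$ by $f(x^*)+G(x^*+\cdot)$, we may assume in the proof that $x^*=0$, $f(0)=0$ and $0\in G(0)$. Put

$$A=\nabla f(0),\qquad\theta=1-1/h.$$

The theorem will follow from an estimate for the linearized iteration that is uniform in the number of steps.

**PROPOSITION 3.2.** *In either case of Theorem 3.1 there are $C,r_1>0$ with the following property. Let $N\ge1$ and $y_0=0$. For $1\le k\le N$ let $(y_k,\xi_k)\in\operatorname{gph}G$ satisfy $\|y_k\|,\|\xi_k\|\le r_1$, and put*

$$w_k=\xi_k+hA(y_k-\theta y_{k-1}).$$

*Then*

$$\sum_{k=1}^N\|y_k\|^2\le C^2\sum_{k=1}^N\|w_k\|^2.\tag{3.1}$$

*Proof.* Take $M,r$ from Lemma 2.3 and require $r_1\le8Mr$. Put $d_k=y_k-\theta y_{k-1}$ for $1\le k\le N$, and set $y_k=\xi_k=d_k=0$ for all other $k$. We keep the notation $p_k$, $S_j$ of Lemma 2.1. For a sequence $v$ write

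$$\|v\|_2^2=\sum_{k=1}^N\|v_k\|^2,\qquad|v|_2^2=\sum_{k=1}^N|v_k|_A^2.$$

*Case 1: $h\ge1$.* Here $0\le\theta<1$. Define

$$\gamma=1-\theta(1+1/\nu)\ \text{ in case (i)},\qquad\gamma=1-\theta/\cos(\pi/n)\ \text{ in case (ii)}.$$

The upper bounds on $h$ say precisely that $\gamma>0$. Let $0<\varepsilon\le1$. By Lemma 2.1(a) or (c), for sufficiently small $r_1$,

$$\sum_k\langle\xi_k,d_k\rangle=S_0-\theta S_1\ge\gamma S_0-\varepsilon\|y+\xi\|_2^2.$$

Since $\xi_k=w_k-hAd_k$, it follows that

$$\gamma S_0+h|d|_2^2\le2\|w\|_2\|y\|_2+\varepsilon\|y+\xi\|_2^2.\tag{3.2}$$

We also have $|y|_2\le|d|_2+\theta|y|_2$, and so $|y|_2\le h|d|_2$.

Define $\zeta_0=0$ and $\zeta_k=\theta\zeta_{k-1}+(1-\theta)\xi_k$. By convexity and (2.2),

$$\psi(\zeta_k)\le\theta\psi(\zeta_{k-1})+(1-\theta)p_k,$$

whence $\sum_{k=1}^N\psi(\zeta_k)\le S_0$. The vectors $b_k=\zeta_k+Ay_k$ satisfy $b_0=0$ and $b_k=\theta b_{k-1}+(1-\theta)w_k$, so $\|b\|_2\le\|w\|_2$.

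Apply Lemma 2.2 with $v=y_k$ and $\zeta=\zeta_k$, and sum over $k$:

$$\|y\|_2^2\le32MS_0+8Mh^2|d|_2^2+2M^2\|w\|_2^2.$$

Together with (3.2) and $\|\xi\|_2\le\|w\|_2+2h\|A\|\,\|y\|_2$, this yields

$$\|y\|_2^2\le C_1\bigl(\|w\|_2\|y\|_2+\|w\|_2^2+\varepsilon\|y\|_2^2\bigr),$$

where $C_1\ge1$ is independent of $N$ and $\varepsilon$. Taking $\varepsilon=1/(2C_1)$ gives (3.1).

*Case 2: $2/3<h<1$.* Now $t=-\theta$ lies in $(0,1/2)$. We pair $\xi_k$ with

$$c_k=d_k-td_{k-1}-td_{k+1}.$$

For $1\le k<N$ we have $c_k=(1-t^2)y_k-ty_{k+1}-t^2y_{k-2}$. For $k=N$ there is the additional term $t^2y_N$. Therefore

$$\begin{aligned}\sum_k\langle\xi_k,c_k\rangle&=(1-t^2)S_0-tS_{-1}-t^2S_2+t^2p_N\\&=(1-2t)S_0+t(1-2t)(2S_0-S_{-1})+t^2(3S_0-2S_{-1}-S_2)+t^2p_N\\&\ge(1-2t)S_0,\end{aligned}$$

by Lemma 2.1(a) and (b). In the corresponding sum for $Ad_k$ the skew part of $A$ cancels:

$$\sum_k\langle Ad_k,c_k\rangle=|d|_2^2-t\sum_k\bigl(\langle Ad_k,d_{k+1}\rangle+\langle Ad_{k+1},d_k\rangle\bigr)\ge(1-2t)|d|_2^2.$$

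As $w_k=\xi_k+hAd_k$ and $\|c\|_2\le3\|y\|_2$, we obtain

$$(1-2t)\bigl(S_0+h|d|_2^2\bigr)\le3\|w\|_2\|y\|_2.\tag{3.3}$$

The vector $v_k=hd_k=hy_k+(1-h)y_{k-1}$ is a convex combination of $y_k$ and $y_{k-1}$. Hence $\|v_k\|\le r_1$ and, by (2.2), $\sum_{k=1}^N\varphi(v_k)\le S_0$. Also $\xi_k+Av_k=w_k$. Lemma 2.2 with $v=v_k$ and $\zeta=\xi_k$ gives

$$h^2\|d\|_2^2\le32MS_0+8Mh^2|d|_2^2+2M^2\|w\|_2^2.$$

Since $\|y\|_2\le\|d\|_2/(1-t)$, this and (3.3) imply (3.1). ■

*Proof of Theorem 3.1.* Take $C\ge1$ valid in both Lemma 2.3 and Proposition 3.2. Put

$$\varepsilon=\frac1{4C},\qquad K=2+2C|h-1|\,\|A\|,$$

$$E(y,x)=Ay-f(y)+h(A-\nabla f(y))(x-y).$$

A point $x$ is a successor of $y$ in (1.3) if and only if it is a fixed point of

$$\Phi_y(x)=\Lambda_\varepsilon\bigl((h-1)Ay+E(y,x)+\varepsilon x\bigr).$$

Choose $\rho>0$ so that (1.5) holds on $\mathbb B_\rho(0)$ and $(1+h)\mu(\rho)\le\varepsilon$. Decrease $\rho$ so that, for all $x,y\in\mathbb B_\rho(0)$:

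- the argument of $\Lambda_\varepsilon$ above lies in the ball given by Lemma 2.3;
- the vectors $x$ and $f(y)+h\nabla f(y)(x-y)$ have norm at most $r_1$.

By the mean value inequality,

$$\|E(y,x)\|\le\varepsilon(\|x\|+\|y\|),\qquad x,y\in\mathbb B_\rho(0).\tag{3.4}$$

The map $\Phi_y$ is $1/2$-Lipschitz on $\mathbb B_\rho(0)$, and $\|\Phi_y(0)\|\le K\|y\|/2$. By the contraction principle, each $y$ with $\|y\|\le\rho/K$ has exactly one successor in $\mathbb B_\rho(0)$.

Suppose that $y_0,\dots,y_N\in\mathbb B_\rho(0)$ satisfy (1.3). The vectors

$$\xi_k=-f(y_{k-1})-h\nabla f(y_{k-1})(y_k-y_{k-1})\in G(y_k)$$

satisfy $\xi_k+hA(y_k-\theta y_{k-1})=E(y_{k-1},y_k)$. Apply Proposition 3.2 with $y_0$ replaced by $0$, which adds $(h-1)Ay_0$ to $w_1$. Writing $Y_N^2=\sum_{k=0}^N\|y_k\|^2$ and using (3.4), we find

$$Y_N\le\|y_0\|+C\bigl(|h-1|\,\|A\|\,\|y_0\|+2\varepsilon Y_N\bigr),$$

that is,

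$$Y_N\le K\|y_0\|.\tag{3.5}$$

If $\|y_0\|\le\delta:=\rho/K^2$, then (3.5) gives $\|y_N\|\le\rho/K$. By induction, the sequence exists and is unique in $\mathbb B_\rho(0)$.

We finish with the usual passage from square summability to exponential decay (cf. [7]). Let $T_j=\sum_{k\ge j}\|y_k\|^2$. Applying (3.5) from the index $j$ onward gives

$$T_j\le K^2\|y_j\|^2=K^2(T_j-T_{j+1}).$$

Thus $T_{j+1}\le(1-K^{-2})T_j$, and (2.4) holds with $q=(1-K^{-2})^{1/2}$.

A subdifferential satisfies $(\mathcal H0)$ for every $n$, so the last assertion follows from (i). ■

We turn to global convergence and drop the normalization $x^*=0$. The assumptions are now the following.

- $(\mathcal H0)^*$ $G=\partial g$ is a subdifferential, and $f$ is Fréchet differentiable on an open set containing $D=\operatorname{dom}g$.
- $(\mathcal H1)^*$ Condition (1.4) holds on $D$. There are $\alpha,\sigma>0$ such that $\omega(\sigma)\le\alpha$ and $\langle\nabla f(x)v,v\rangle\ge\alpha\|v\|^2$ for all $x\in D$, $v\in X$.

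A suitable $\sigma$ exists whenever $\omega(t)\to0$ as $t\to0$. Each subproblem (1.3) with $y_k\in D$ is strongly monotone, so it has a unique solution, which lies in $D$. For a solution $x^*$ of (1.1) define

$$W(y)=g(y)-g(x^*)+\langle f(y),y-x^*\rangle,\qquad y\in D.$$

This is the expression that defines the gap function (cf. [13]), evaluated at the single test point $x^*$. Since $-f(x^*)\in\partial g(x^*)$, we have

$$W(y)\ge\langle f(y)-f(x^*),y-x^*\rangle\ge\alpha\|y-x^*\|^2.\tag{3.6}$$

**THEOREM 3.3.** *Let $x^*$ solve (1.1), and assume $(\mathcal H0)^*$–$(\mathcal H1)^*$. For every $y_0\in D$ and every*

$$h\ge2+\frac{W(y_0)}{\alpha\sigma^2},$$

*the sequence defined by (1.3) satisfies*

$$\alpha\|y_k-x^*\|^2\le W(y_k)\le\Bigl(1-\frac1{2h-1}\Bigr)^kW(y_0).$$

We first estimate one step with an arbitrary parameter.

**PROPOSITION 3.4.** *Under the assumptions of Theorem 3.3, let $y\in D$ and $\lambda\ge1$. Let $y^\lambda=y+s^\lambda$ be the successor of $y$ in (1.3), with $\lambda$ in place of $h$. If $\|s^\lambda\|\le\sigma$, then*

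$$W(y^\lambda)+(\lambda-1)\alpha\|s^\lambda\|^2\le\Bigl(1-\frac1\lambda\Bigr)W(y)+\alpha\|s^\lambda\|\,\|y^\lambda-x^*\|.\tag{3.7}$$

*Moreover, $s^\lambda$ is continuous in $\lambda$ and tends to $0$ as $\lambda\to\infty$.*

*Proof.* Write $B=\nabla f(y)$, $s=s^\lambda$ and $\xi=-f(y)-\lambda Bs\in\partial g(y^\lambda)$. Add the inequalities

$$g(y^\lambda)-g(x^*)\le\langle\xi,y^\lambda-x^*\rangle,\qquad g(y^\lambda)-g(y)\le\langle\xi,s\rangle\tag{3.8}$$

with weights $1/\lambda$ and $1-1/\lambda$. After rearrangement we get

$$g(y^\lambda)-g(x^*)+\langle f(y)+Bs,y^\lambda-x^*\rangle+(\lambda-1)\langle Bs,s\rangle\le\Bigl(1-\frac1\lambda\Bigr)W(y).$$

If $\|s\|\le\sigma$, then $\|f(y^\lambda)-f(y)-Bs\|\le\alpha\|s\|$, and (3.7) follows.

Monotonicity of $G$ gives $\lambda\alpha\|s^\lambda-s^{\lambda'}\|\le|\lambda-\lambda'|\,\|Bs^{\lambda'}\|$, which proves continuity. Since $g$ has a continuous affine minorant, the second inequality in (3.8) gives $\lambda\alpha\|s\|^2\le c(1+\|s\|)$, with $c$ independent of $\lambda$. Hence $s^\lambda\to0$. ■

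*Proof of Theorem 3.3.* Let $y\in D$ with $W(y)\le W(y_0)$. If $\|s^\lambda\|=\sigma$ for some $\lambda\ge h$, then (3.6) and (3.7) give

$$(\lambda-5/4)\alpha\sigma^2\le W(y)\le(h-2)\alpha\sigma^2,$$

which is impossible. By the last assertion of Proposition 3.4, $\|s^h\|<\sigma$. Since $h\ge2$, (3.6) gives

$$\alpha\|s^h\|\,\|y^h-x^*\|\le(h-1)\alpha\|s^h\|^2+\frac{W(y^h)}{4(h-1)}\le(h-1)\alpha\|s^h\|^2+\frac{W(y^h)}{2h}.$$

Inserting this in (3.7), we obtain $W(y^h)\le\frac{2h-2}{2h-1}W(y)$. The theorem follows by induction. ■

**REMARK 3.5.** No bound on $\|\nabla f\|$ enters Theorem 3.3, and $h$ can be chosen without knowing $x^*$. Indeed, if $u_0\in f(y_0)+G(y_0)$, then $W(y_0)\le\langle u_0,y_0-x^*\rangle$. By (3.6) this gives $W(y_0)\le\|u_0\|^2/\alpha$. So any $h\ge2+\|u_0\|^2/(\alpha\sigma)^2$ is admissible.

## 4. Sharpness and a converse

In the following examples $f$ is linear, $x^*=0$, and every subproblem has a unique solution. We say that the method *fails* if there are starting points arbitrarily close to $0$ from which it does not converge to $0$.

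**THEOREM 4.1.**

(a) *For each $0<h\le2/3$, the method (1.3) fails for a linear complementarity problem in $\mathbb R^3$ that satisfies $(\mathcal H0)$–$(\mathcal H3)$ for all $n$. If $h<2/3$, then $f$ can be taken strongly monotone.*

(b) *For each $n\ge3$ and $h\ge1/(1-\cos(\pi/n))$, it fails for a linear problem in $\mathbb R^2$ that satisfies $(\mathcal H0)$–$(\mathcal H3)$.*

(c) *For each positive $h\ne1$, it can fail if $(\mathcal H0)$ is weakened to maximal monotonicity, or if semidefiniteness is removed from $(\mathcal H1)$, all other assumptions being kept.*

*Proof.* (a) Let $G$ be the normal cone operator of $\mathbb R^3_+$. Let $f(x)=Ax$, where $\varepsilon\ge0$ and

$$A=\begin{pmatrix}1+\varepsilon&4&-2\\-2&1+\varepsilon&4\\4&-2&1+\varepsilon\end{pmatrix}.$$

Then $\langle Ax,x\rangle=(x_1+x_2+x_3)^2+\varepsilon\|x\|^2$. All principal minors of $A$ are positive: for $\varepsilon>0$ the matrix is positive definite, and for $\varepsilon=0$ the minors are $1$, $9$ and $81$. A linear complementarity problem with such a matrix has a unique solution, which is a Lipschitz function of the constant term [6]. This gives $(\mathcal H2)$. The resolvent is the projection onto a cone, so $(\mathcal H3)$ holds.

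Let $t=1/h-1\ge1/2$. The successor $x$ of $y$ is determined by

$$x\ge0,\qquad A(x+ty)\ge0,\qquad\langle A(x+ty),x\rangle=0.$$

Index the standard basis modulo $3$ and put $\lambda=2t/(1+\varepsilon)$. Then

$$A(\lambda e_{i+1}+te_i)=\bigl(4\lambda+(1+\varepsilon)t\bigr)e_i+(4t-2\lambda)e_{i+2}\ge0.$$

So for every $\delta>0$ the method generates $y_k=\delta\lambda^ke_k$ from $y_0=\delta e_0$. For $\varepsilon=0$ we have $\lambda\ge1$. If $h<2/3$, then $\lambda>1$ also for small $\varepsilon>0$.

(b) Identify $\mathbb R^2$ with $\mathbb C$ and let $G(x)=e^{i\pi/n}x$. This is Asplund's example of an $n$-cyclically monotone operator [2, 3]. Indeed, the discrete Fourier transform diagonalizes the quadratic form in (1.6), and its eigenvalues are $\cos(\pi/n)-\cos((2j+1)\pi/n)\ge0$.

Take the skew map $f(x)=-ix/(h\sin(\pi/n))$. Then $f+G$ is invertible, and (1.3) becomes

$$y_{k+1}=\frac{1-1/h}{1+i\sin(\pi/n)e^{i\pi/n}}\,y_k=\frac{1-1/h}{\cos(\pi/n)}\,e^{-i\pi/n}y_k.$$

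The factor has modulus at least $1$.

(c) Take $f(x)=-i\gamma x$ and $G(x)=ix$ on $\mathbb C$ for the first claim. Take $f(x)=-\gamma x$ and $G(x)=x$ on $\mathbb R$ for the second. In both cases

$$y_{k+1}=\frac{\gamma(h-1)}{h\gamma-1}\,y_k.$$

Let $\gamma$ be close to $1/h$ but different from it. Then the factor has modulus greater than $1$. Also $\gamma\ne1$, so $(\mathcal H2)$ holds. ■

Finally, in finite dimension no maximal monotone operator other than a subdifferential admits arbitrarily large $h$ for every $f$.

**THEOREM 4.2.** *For a maximal monotone operator $G$ on $\mathbb R^d$ the following are equivalent:*

(a) *$G$ is a subdifferential.*

(b) *For every strongly monotone affine $f$, the method (1.3) is locally convergent at the solution of (1.1) for all $h>2/3$.*

(c) *For every such $f$, it is locally convergent at the solution for an unbounded set of values of $h$.*

*Proof.* Strong monotonicity gives a unique solution and $(\mathcal H2)$. So (a) implies (b) by Theorem 3.1, and (b) clearly implies (c). Assume that $G$ is not a subdifferential. We construct $f$ for which (c) fails.

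The resolvent $J$ is differentiable almost everywhere, by Rademacher's theorem. If $\nabla J$ were symmetric almost everywhere, then the monotone Lipschitz map $J$ would be the gradient of a convex function. A nonexpansive gradient of a convex function is a proximal map [14], so $G$ would be a subdifferential. Hence $P=\nabla J(u^*)$ exists and is nonsymmetric at some point $u^*$. Translating $\operatorname{gph}G$, we may assume that $u^*=J(u^*)=0$.

The bilinear form $\langle u-Pu,Pu'\rangle$ is positive semidefinite because $G$ is monotone. It is nonsymmetric on some plane $\Pi_0$. A nonsymmetric positive semidefinite $2\times2$ matrix has positive determinant, so the form is nondegenerate on $\Pi_0$. In particular, $P$ is injective on $\Pi_0$.

Let $\Pi=P\Pi_0$, and define $H:\Pi\to\mathbb R^d$ by $H(Pu)=u-Pu$ for $u\in\Pi_0$. Let $\Gamma:\Pi\to\Pi$ be $H$ followed by the orthogonal projection onto $\Pi$. Then $\Gamma$ is nonsymmetric and $\det\Gamma>0$.

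Let $R$ be a rotation of $\Pi$ by a right angle. Since $\Gamma^{-1}$ is nonsymmetric, $\operatorname{tr}(\Gamma^{-1}R)\ne0$. We can therefore choose $\tau\in\mathbb R$ so that

$$Z=-\Gamma^{-1}(I+\tau R)$$

has positive trace. As $\det Z>0$, there is a complex vector $z\ne0$ with $Zz=\kappa z$ and $\operatorname{Re}\kappa>0$.

Choose $\varepsilon>0$ so small that $\beta=1/(\varepsilon\kappa)$ has $\operatorname{Re}\beta>1$. Define $A=-\varepsilon HZ$ on $\Pi$ and $A=cI$ on $\Pi^\perp$. For $v\in\Pi$ we have $\langle Av,v\rangle=\varepsilon\|v\|^2$, so $A$ is positive definite when $c$ is large. Moreover,

$$Hz=-\beta Az.\tag{4.1}$$

For $f(x)=Ax$, the method (1.3) iterates the map $\Psi(y)=(hA+G)^{-1}((h-1)Ay)$. The matrix $hAP+I-P$ is invertible: if it annihilates $u$, then pairing with $Pu$ gives $Pu=0$, and hence $u=0$. Given $y$, let $u$ solve

$$(hAP+I-P)u=(h-1)Ay,$$

and put $Ly=Pu$. Then

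$$(hA+G)(J(u))\ni hAJ(u)+u-J(u)=(h-1)Ay+o(\|y\|).$$

Since $(hA+G)^{-1}$ is Lipschitz, it follows that $\Psi(y)=Ly+o(\|y\|)$.

By (4.1), $Lz=\frac{h-1}{h-\beta}z$ for large $h$. As $\operatorname{Re}\beta>1$, this eigenvalue has modulus greater than $1$ for all sufficiently large $h$. But (2.4) and the chain rule would give $\|L^k\|\le Kq^k$ for all $k$. Thus (c) fails. ■

**REMARK 4.3.** For $n=3$ the two ranges in Theorem 3.1 coincide, so $2/3<h<2$ is exact without $(\mathcal H3)$. For finite $n\ge4$ we have not determined the exact upper endpoint without $(\mathcal H3)$. Our results place it between $1+\lfloor n^2/8\rfloor$ and $1/(1-\cos(\pi/n))$. The ratio of the second bound to the first tends to $16/\pi^2$.
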